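# Learning and Deciding from Quantum Subset States: Erasure Thresholds and the Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

How many copies of the uniform superposition over an unknown set of about $k$ elements are needed to compute a prescribed function of the set? Sharp thresholds are known for symmetric tasks such as counting. We treat arbitrary functions and promises, in any universe, through one classical quantity. Hide each membership bit independently with probability $r/k$, and let $r$ be the largest value at which the function remains computable with bounded error. Exact learning of any family takes $k\log(k/r)+O(k)$ copies. For an arbitrary function, the copy complexity lies between $k\log(k/r^{3/2})-O(k)$ and $k\log(k/r)+O(k)$, and it changes by only $O(k)$ with the error level. Counting in many buckets at once shows that the exponent $3/2$ is optimal, and every intermediate leading coefficient occurs. One consequence is that exactly learning any Boolean concept class on $n$ points takes half as many uniform quantum examples as classical ones, up to an additive $O(n)$. The proofs rest on a common second-moment formula for quantum observables and erasure statistics.

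## 1 Introduction

### 1.1 Motivation and problem overview

The subset state of a nonempty finite set $X$ is

$$|X\rangle=|X|^{-1/2}\sum_{i\in X}|i\rangle .$$

Kintali [1] proved that telling $|X|=k$ from $|X|=k-1$, in a universe of at least $2k$ points, takes $k\log k+O(k)$ copies. An unrestricted quantum receiver thus has the threshold of a classical coupon collector.

This agreement is not a general rule. A $k$-subset of $k+1$ points can be learned from $O(k)$ copies, although order $k\log k$ classical samples are needed [2]. Both problems are highly symmetric, and their analyses do not say what should happen for other tasks. We ask:

1. Does one classical experiment predict the copy threshold of every task?
2. If the prediction can fail, by how much?
3. Does every task have a threshold window of width $O(k)$?

The relevant experiment is random erasure of the membership vector of $X$. A coupon collector cannot tell an unseen element from a non-element, whereas an erasure receiver knows which positions are hidden. We show that coherence is always worth at least this extra knowledge. For exact learning it is worth no more, up to $O(k)$ copies. For decision problems it can be worth polynomially more erasures, and we determine the exponent.

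**Notation.** Logarithms are natural, and $\log_+x=\max\{0,\log x\}$. We write $U\sim\mu_q$ when $U\subseteq[M]$ contains each point independently with probability $q$. For $0<p<1$, put $\omega(p)=p/(1-p)$. Constants in $O_\varepsilon(\cdot)$ depend only on the fixed error $\varepsilon\in(0,1/2)$. They never depend on the task or the universe.

### 1.2 Access model and error criteria

A *task* is a map $F$ from a nonempty family $\mathcal F$ of subsets of $[M]$ to a set of labels. It is a *learning task* if $F$ is injective. Whenever copies of $|X\rangle$ are involved, we assume that $k\ge2$ and

$$k-\sqrt{k/\log k}\le |X|\le k\qquad(X\in\mathcal F).\tag{1}$$

This includes every family of $k$-sets, as well as adjacent counting. Errors are worst-case over $\mathcal F$, and receivers are computationally unrestricted. We compare three experiments.

*Copies.* The receiver gets $|X\rangle^{\otimes T}$ and nothing else. Let $T(F,\varepsilon)$ be the least $T$ that allows error at most $\varepsilon$.

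*Erasures.* The view $X*U\in\{0,1,*\}^M$ is the membership vector of $X$ with the entries in $U$ replaced by $*$. Let $e_{\rm er}(F,q)$ be the optimal error when $U\sim\mu_q$. This is continuous and nondecreasing in $q$. Define

$$q(F)=\max\{q\in[0,1]:e_{\rm er}(F,q)\le1/3\},\qquad r(F)=k\,q(F).$$

We call $r(F)$ the *erasure tolerance* of the task.

*Pure states.* For $0<p<1$, fix unit vectors $\phi_0,\phi_1\in\mathbb R^2$ with $\langle\phi_0,\phi_1\rangle=\sqrt p$. The receiver gets

$$\Psi_X^p=\bigotimes_{i=1}^M\phi_{\mathbf 1[i\in X]}.$$

Let $e_{\rm ps}(F,p)$ be the optimal error.

Seeing every element of $X$ solves any task. A union bound therefore gives

$$\tfrac13\le r(F)\le k,\qquad T(F,\varepsilon)\le\lceil k\log(k/\varepsilon)\rceil.\tag{2}$$

Consequently, estimates with an $O_\varepsilon(k)$ term need only be proved for large $k$.

**Lemma 1.1 (Reduction to two labels).** *In each of these experiments, the optimal error $e$ satisfies*

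$$\max_\sigma e(\sigma\circ F)\le e(F)\le4\max_\sigma e(\sigma\circ F),$$

*where $\sigma$ ranges over maps from labels to $\{\pm1\}$.*

*Proof.* The first inequality is immediate. For the second, let $\rho_X$ be the received state. By the minimax theorem, $e(F)$ is the Bayes error for some prior $\pi$. Put $\tau_l=\sum_{F(X)=l}\pi(X)\rho_X$ and $\tau=\sum_l\tau_l$. The pretty good measurement has effects $\tau^{-1/2}\tau_l\tau^{-1/2}$ on the support of $\tau$.

Applying $\sigma$ to its outcome gives the pretty good measurement for $\sigma\circ F$. By Barnum and Knill [3], the success probability of that measurement is at least the square of the optimum. Its average error is therefore at most $2e(\sigma\circ F)$. A uniformly random $\sigma$ separates any two labels with probability $1/2$, which proves the claim. $\square$

### 1.3 Past work and relation to the literature

**Counting and coupon collection.** The closest work is Kintali's [1], which closed a logarithmic gap left by Belovs and Rosmanis [4]. It also treats growing cardinality gaps and finds the error profile inside the window.

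Arunachalam et al. [2] determined the order of the number of copies needed to learn an arbitrary $k$-subset of $[M]$. Bab Hadiashar, Nayak and Sinha [5] and Nayak and Sinha [6] found the leading term for error at most $1/40$. Their bounds agree up to $O(k)$ when $M-k$ is small, and leave a gap of order $k\log\log k$ otherwise.

**Quantum learning.** Quantum and classical sample complexities agree up to constant factors in distribution-free PAC learning [7]. For exact learning with membership queries, they are polynomially related [8]. Alrabiah, Arunachalam, Grewal and Wright [9] give an entropy formula for the probability of identifying a codeword state of a linear code. Our learning theorem assumes no algebraic structure.

**Pure-state and erasure channels.** For linear codes, the pure-state channel is dual to the binary symmetric channel [10]. Samorodnitsky's inequalities compare the latter with the erasure channel [11, 12]. Alrabiah and Guruswami [13] decode arbitrary codes of large distance on the pure-state channel. Gupta et al. [14] study Boolean functions of its input under the uniform prior.

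Coordinatewise comparison with erasures is a standard method in information theory [15], with quantum versions in [16]. In metrology, the precision bounds for dephasing and for loss have the same form once squared visibility replaces transmissivity [17]. We need comparisons of worst-case errors for arbitrary promises.

**Classical simulation and superresolution.** Aaronson and Ambainis [18] and Bravyi et al. [19] simulate quantum queries by evaluating a multilinear form on independent samples. We use that idea in Section 4.1. The example in Section 4.2 uses the mechanism behind quantum superresolution [20]: a test with no false alarms detects a small displacement of unknown sign much better than direct observation does.

### 1.4 Main results and novel contributions

Write $r=r(F)$.

1. Every task satisfies
$$k\log\frac{k}{r^{3/2}}-O_\varepsilon(k)\le T(F,\varepsilon)\le k\log\frac kr+O_\varepsilon(k)$$
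(Theorems 2.1 and 4.1). Moreover, $T(F,\varepsilon)=T(F,1/3)+O_\varepsilon(k)$.

2. Every learning task satisfies
$$T(F,\varepsilon)=k\log(k/r)+O_\varepsilon(k)$$
(Theorem 3.1). In particular, quantum coupon collection takes $k\log\min\{k,M-k\}+O_\varepsilon(k)$ copies at every density (Corollary 3.3).

3. For exact learning of any Boolean concept class on $n$ points from uniform examples,
$$T_{\rm quantum}=\tfrac12T_{\rm classical}+O_\varepsilon(n)$$
(Corollary 3.4).

4. The exponent $3/2$ is optimal (Theorem 4.2). When $r=k^{\alpha+o(1)}$, the attainable coefficients of $k\log k$ form exactly the interval
$$\bigl[\max\{0,1-3\alpha/2\},\;1-\alpha\bigr]$$
(Corollary 4.5).

5. A sequence of tasks needs $k\log k-O_\varepsilon(k)$ copies exactly when its erasure tolerance is bounded (Corollary 4.6). Kintali's adjacent threshold is one instance.

**What is novel.** To our knowledge, the general statements in all five items are new. So are the variance correspondence of Lemma 2.2 and the comparison (6) for arbitrary binary codes.

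**What is derived, standard, or previously known.** The passage to product qubits by coherent Poissonization follows [1]. We add an anchor set learned from the copies, so that the conversion works in both directions in any universe. The kernel attached to an observable is its Berezin symbol [21]. Pretty good measurements, trace bounds on identification, and degeneracy orderings are standard.

The results have limits. Our example meets the general lower bound only to within $\frac12k\log\log r+O_\varepsilon(k)$, and we leave that lower-order term open. We do not resolve complexities below order $k$ or give efficient measurements. The general bounds do not imply the growing-gap formula or the critical profiles of [1].

### 1.5 Overview of the proof strategy

**1. One variance formula.** Observables on $\Psi^p_X$ and statistics of an erased view are both described by kernels $K(X,Y)$, with identical formulas for mean and variance. Every erasure kernel is also a quantum kernel, which gives the upper bound. Keeping the kernel and decreasing $p$ reduces the variance, which gives the window.

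**2. Learning.** A trace inequality replaces qubits by erasure symbols one at a time. It shows that every subfamily of a learnable family has a member that is usually isolated by its view. Removing such members in turn produces a classical decoder.

**3. Deciding.** We restrict a quantum kernel to a random subcube containing about $r$ elements of $X$. There it can be evaluated on nearly parallel qubits, with $\omega$ of order $\sqrt r$, and two independent classical samples simulate the measurement. The product $r\cdot\sqrt r$ explains the exponent.

### 1.6 Organization of the paper

Section 2 proves the upper bound and the window estimate. Section 3 treats exact learning. Section 4 proves the general lower bound and its optimality.

## 2 The erasure upper bound and the universal window

**Theorem 2.1 (Upper bound and window).** *For every task satisfying (1),*

$$T(F,\varepsilon)\le k\log\frac{k}{r(F)}+O_\varepsilon(k),\qquad T(F,\varepsilon)=T(F,1/3)+O_\varepsilon(k).$$

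### 2.1 Observables and statistics as kernels

A *kernel* is a real symmetric function $K(X,Y)$ on all pairs of subsets of $[M]$. Call it *classical* if it depends only on $(X\cap Y,X\cup Y)$. Define

$$\partial_SK(X)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}K(X,X\triangle R),\qquad V_\omega(K,X)=\sum_{S\ne\emptyset}\omega^{|S|}\bigl(\partial_SK(X)\bigr)^2 .$$

The second sum has nonnegative coefficients and no constant term. Hence

$$V_{\omega'}(K,X)\le\theta\,V_\omega(K,X)\qquad(0<\omega'\le\theta\omega,\ \theta\le1).\tag{3}$$

**Lemma 2.2 (Common variance formula).** *Let $0<p<1$ and $\omega=\omega(p)$.*

*(a) Real symmetric operators $A$ on $M$ qubits correspond bijectively to kernels through*

$$K(X,Y)=\frac{\langle\Psi_Y^p,A\Psi_X^p\rangle}{\langle\Psi_Y^p,\Psi_X^p\rangle}.$$

*(b) Functions $f:\{0,1,*\}^M\to\mathbb R$ correspond bijectively to classical kernels through*

$$K(X,Y)=\mathbb E_{U\sim\mu_p}\,f\bigl(X*(U\cup(X\triangle Y))\bigr).$$

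*On input $X$, the outcome of measuring $A$ in (a), and the statistic $f(X*U)$ in (b), have mean $K(X,X)$ and variance $V_\omega(K,X)$.*

*Proof.* (a) The vectors $\Psi^p_X$ form a basis and have nonzero overlaps, so the correspondence is bijective. Choose unit vectors $\phi_b^\perp\perp\phi_b$ with

$$\phi_{1-b}=\sqrt p\,\bigl(\phi_b+\omega^{-1/2}\phi_b^\perp\bigr).$$

Fix $X$. Let $\Psi_{X,S}$ be $\Psi_X^p$ with each factor $\phi_b$ at a position in $S$ replaced by $\phi_b^\perp$. These vectors form an orthonormal basis. Put $c_S=\langle\Psi_{X,S},A\Psi^p_X\rangle$. The mean is $c_\emptyset$ and the variance is $\sum_{S\neq\emptyset}c_S^2$. Expanding $\Psi^p_{X\triangle R}$ gives

$$K(X,X\triangle R)=\sum_{S\subseteq R}\omega^{-|S|/2}c_S.\tag{4}$$

Möbius inversion yields $c_S=\omega^{|S|/2}\partial_SK(X)$, as required.

(b) A classical kernel is a function of the word with ones on $X\cap Y$, stars on $X\triangle Y$, and zeros elsewhere. In these terms $K=L^{\otimes M}f$, where

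$$(Lf)(b)=(1-p)f(b)+pf(*)\quad(b=0,1),\qquad (Lf)(*)=f(*).$$

The map $L$ is invertible, so this correspondence is bijective too.

Fix $X$. The variables $\chi_i=(\mathbf 1[i\in U]-p)/\sqrt{p(1-p)}$ are independent, with mean zero and variance one. Expand

$$f(X*U)=\sum_Sc_S\prod_{i\in S}\chi_i.$$

Again the mean is $c_\emptyset$ and the variance is $\sum_{S\ne\emptyset}c_S^2$. Forcing $R\subseteq U$ sets $\chi_i=\omega^{-1/2}$ on $R$. Averaging over the other coordinates gives (4), and the same inversion applies. $\square$

The lemma does not simulate the erasure channel. Unambiguous discrimination of equiprobable $\phi_0,\phi_1$ fails with probability $\sqrt p$, which exceeds $p$. Only two moments of one statistic are transferred, and this is enough for a decision.

**Proposition 2.3 (Transfer and amplification).** *Let $F$ be any task and let $0<p<1$.*

*(a) We have $e_{\rm ps}(F,p)\le16\,e_{\rm er}(F,p)$.*

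*(b) Let $e$ be either $e_{\rm ps}$ or $e_{\rm er}$. If $e(F,p)\le(1-\gamma)/2$ with $\gamma>0$, then $e(F,\theta p)\le4\theta/\gamma^2$ for all $0<\theta\le1$.*

*Proof.* By Lemma 1.1, it suffices to treat $F:\mathcal F\to\{\pm1\}$ and prove bounds that are smaller by a factor of four.

For an erasure receiver, let $f\in[-1,1]$ be its expected answer given the view. For a pure-state receiver whose effect for $+1$ is $E$, let $A=2E-I$. Since the states are real, we may take $E$ real. In either case, error at most $\varepsilon$ gives a kernel with

$$F(X)K(X,X)\ge1-2\varepsilon,\qquad K(X,X)^2+V_{\omega(p)}(K,X)\le1\qquad(X\in\mathcal F).$$

For (a), measure the observable that has the same kernel as $f$. Its outcome $Z$ satisfies $\mathbb E(Z-F(X))^2\le4\varepsilon$. So the sign of $Z$ is wrong with probability at most $4\varepsilon$.

For (b), realize the same kernel at parameter $\theta p$. The mean is unchanged. Since $\omega(\theta p)\le\theta\omega(p)$, the variance is at most $\theta$ by (3). Chebyshev's inequality bounds the probability of a wrong sign by $\theta/\gamma^2$. $\square$

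### 2.2 Passing between copies and qubits

**Lemma 2.4 (Two-sided conversion).** *Fix $0<\delta<1$, and let $k$ be large in terms of $\delta$. Let $0<t\le2\log k$ and $p=e^{-t}$. There are channels performing the following conversions within trace distance $\delta$, for all $X$ satisfying (1):*

*(a) from $\Psi^p_X$ to $T$ copies of $|X\rangle$, for any integer $0\le T\le k(t-1)$;*

*(b) from $kt+O_\delta(k)$ copies of $|X\rangle$ to $\Psi_X^p$.*

*Proof.* Define

$$\Xi_X=\bigoplus_{j\ge0}\sqrt{\Pr[\operatorname{Pois}(t|X|)=j]}\;|X\rangle^{\otimes j},$$

with $\Xi_\emptyset$ the unit vector in the summand $j=0$. Summing the exponential series gives

$$\langle\Xi_X,\Xi_Y\rangle=e^{-t|X\triangle Y|/2}=\langle\Psi^p_X,\Psi_Y^p\rangle .$$

Thus a fixed isometry identifies the spans of the two families.

(a) Convert to $\Xi_X$ and measure $j$. By (1), its mean is at least $kt-2\sqrt{k\log k}\ge T+k/2$. Its variance is at most $2k\log k$. Hence $j\ge T$ except with probability at most $8(\log k)/k$. Discard the surplus copies.

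(b) Measure $T_0=\lceil2k\log(4/\delta)\rceil$ copies in the element basis. Let $Y\subseteq X$ be the set of outcomes, and put $\nu=|X\setminus Y|/|X|$. Then $\mathbb E\nu\le e^{-T_0/k}\le\delta^2/16$, and

$$|X\rangle=\sqrt{1-\nu}\,|Y\rangle+\sqrt\nu\,|X\setminus Y\rangle .$$

Take $T_1=\lceil kt\rceil$ further copies. For symmetric $j$-tensors $v$ supported outside $Y$, map the normalized symmetrization of $|Y\rangle^{\otimes(T_1-j)}\otimes v$ to $v$. This isometry depends only on $Y$. It sends $|X\rangle^{\otimes T_1}$ to

$$\bigoplus_{j}\sqrt{\Pr[\operatorname{Bin}(T_1,\nu)=j]}\;|X\setminus Y\rangle^{\otimes j}.$$

The total variation distance between $\operatorname{Bin}(T_1,\nu)$ and $\operatorname{Pois}(T_1\nu)$ is at most $\nu$ [22]. Replacing one law by the other moves the vector by at most $\sqrt{2\nu}$.

The square roots of Poisson mass functions with means $a$ and $b$ have inner product $e^{-(\sqrt a-\sqrt b)^2/2}$. Their distance is therefore at most $|\sqrt a-\sqrt b|$. By (1), changing the mean from $T_1\nu$ to $t|X|\nu$ moves the vector by at most

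$$\sqrt\nu\left(1+\sqrt t\,\frac{k-|X|}{\sqrt k}\right)\le(1+\sqrt2)\sqrt\nu .$$

So our state is within $4\sqrt\nu$ of $\Xi_{X\setminus Y}$. For fixed $Y$, the vectors $\Xi_{X\setminus Y}$ with $X\supseteq Y$ have the same Gram matrix as the corresponding $\Psi_X^p$. Apply the resulting isometry, extended to a channel. Averaging over $Y$ bounds the trace distance by $4\sqrt{\mathbb E\nu}\le\delta$. $\square$

By (2) and part (a), for fixed $\varepsilon,\delta$ and large $k$,

$$e_{\rm ps}\bigl(F,\,e^{-T(F,\varepsilon)/k-1}\bigr)\le\varepsilon+\delta.\tag{5}$$

*Proof of Theorem 2.1.* Put $\theta=\varepsilon/1152$ and $p=\theta q(F)/2$. Since $e_{\rm er}(F,q(F)/2)\le1/3$, Proposition 2.3 gives

$$e_{\rm ps}(F,p)\le16\cdot36\,\theta=\varepsilon/2 .$$

By (2), $\log(1/p)\le2\log k$ for large $k$. Lemma 2.4(b) with $\delta=\varepsilon/2$ proves the upper bound.

Next fix $\varepsilon,\varepsilon'\in(0,1/2)$. Apply (5) with $\varepsilon+\delta<1/2$. By Proposition 2.3(b), multiplying its parameter by a constant reduces the error to $\varepsilon'/2$. Lemma 2.4(b) now gives

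$$T(F,\varepsilon')\le T(F,\varepsilon)+O_{\varepsilon,\varepsilon'}(k).$$

Exchanging $\varepsilon$ and $\varepsilon'$ completes the proof. $\square$

## 3 The sharp threshold for exact learning

**Theorem 3.1 (Every learning task).** *For every injective $F$ and every $0<p<1$,*

$$\tfrac14\,e_{\rm er}(F,p/4)\le e_{\rm ps}(F,p)\le16\,e_{\rm er}(F,p).\tag{6}$$

*If (1) also holds, then*

$$T(F,\varepsilon)=k\log\frac{k}{r(F)}+O_\varepsilon(k).$$

In coding language, (6) compares the optimal maximal block errors of an arbitrary binary code on the two channels.

### 3.1 A trace inequality

**Lemma 3.2 (Replacing one qubit).** *Let $G\succeq0$, and let $Z$ be diagonal with entries $\pm1$. Put $G_a=\frac{1+a}2G+\frac{1-a}2ZGZ$. For $0\le a\le1$,*

$$\operatorname{Tr}\sqrt{G_a}\le\Bigl(1-\frac{a^2}4\Bigr)\operatorname{Tr}\sqrt{G_0}+\frac{a^2}4\operatorname{Tr}\sqrt{G_1}.$$

*Proof.* By continuity, assume $G\succ0$. Write $G_a=G_0+aD$, and set

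$$\psi(a)=\operatorname{Tr}\sqrt{G_0}-\operatorname{Tr}\sqrt{G_a}.$$

Since $G_{-a}=ZG_aZ$, the function $\psi$ is even, and $\psi(0)=\psi'(0)=0$. The identity $\sqrt x=\frac1{2\pi}\int_0^\infty\log(1+x/s)\,s^{-1/2}ds$ gives

$$\psi''(a)=\frac1{2\pi}\int_0^\infty\operatorname{Tr}\Bigl[\bigl((G_a+s)^{-1}D\bigr)^2\Bigr]\,s^{-1/2}\,ds.\tag{7}$$

Differentiation under the integral is valid because $G_a$ is uniformly positive definite for $|a|\le1$.

The trace in (7) equals $\sum_j\lambda_j^2/(1+a\lambda_j)^2$, where $\lambda_j\in(-1,1)$ are the eigenvalues of $(G_0+s)^{-1/2}D(G_0+s)^{-1/2}$. Conjugation by $Z$ negates this matrix, so its spectrum is symmetric. Since $(1+x)^{-2}+(1-x)^{-2}\ge2$ for $|x|<1$, we obtain $\psi''(a)\ge\psi''(0)$. Thus $\psi(a)\ge a^2\psi''(0)/2$.

In the other direction, $G_a=(1-a)G_0+aG\succeq(1-a)G_0$. The function $A\mapsto\operatorname{Tr}(ADAD)$ is increasing on positive matrices, as one sees by replacing one factor at a time. We may therefore replace $G_a$ by $(1-a)G_0$ to bound (7) from above. Rescaling $s$ gives $\psi''(a)\le(1-a)^{-3/2}\psi''(0)$ for $a<1$. Hence

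$$\psi(1)=\int_0^1(1-a)\psi''(a)\,da\le2\psi''(0).$$

Together these estimates give $\psi(a)\ge a^2\psi(1)/4$, which is the claim. $\square$

*Proof of Theorem 3.1.* The right inequality in (6) is Proposition 2.3(a). For the left, let $(E_X)$ be an optimal pure-state measurement, with error $\eta=e_{\rm ps}(F,p)$. Fix a nonempty subfamily $\mathcal C\subseteq\mathcal F$.

Let $W$ and $W'$ be the matrices with columns $\Psi_X^p$ and $E_X\Psi^p_X$, respectively, for $X\in\mathcal C$. Then $W'W'^*\preceq\sum_XE_X^2\preceq I$. With $G=W^*W$, this implies

$$(1-\eta)|\mathcal C|\le\operatorname{Tr}(W'^*W)\le\|W\|_1=\operatorname{Tr}\sqrt G.$$

For $a\in[0,1]^M$, consider the Gram matrix with entries $\prod_{i\in X\triangle Y}a_i$. It equals $G$ when every $a_i=\sqrt p$. As a function of $a_i$, it has the form in Lemma 3.2, with $Z_{XX}=(-1)^{\mathbf 1[i\in X]}$.

When $a$ is the indicator of $U$, this matrix is a direct sum of all-ones blocks, one for each view. Let $n_U(X)$ count the members of $\mathcal C$ consistent with $X*U$. Applying Lemma 3.2 in each coordinate gives

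$$\operatorname{Tr}\sqrt G\le\mathbb E_{U\sim\mu_{p/4}}\sum_{X\in\mathcal C}n_U(X)^{-1/2}\le|\mathcal C|-(1-2^{-1/2})\sum_{X\in\mathcal C}\Pr[n_U(X)\ge2].$$

It follows that every nonempty $\mathcal C$ has a member $X$ with $\Pr[n_U(X)\ge2]\le4\eta$.

Remove such a member from $\mathcal F$, and repeat with the remaining family. This orders $\mathcal F$. Decode a view as the *last* member consistent with it. On input $X$, an error requires a later member to be consistent, which has probability at most $4\eta$. This proves (6).

Finally, put $p=e^{-T(F,1/24)/k-1}$. For large $k$, (5) gives $e_{\rm ps}(F,p)\le1/12$, so $q(F)\ge p/4$ by (6). Thus $T(F,1/24)\ge k\log(k/r(F))-O(k)$. Theorem 2.1 supplies the other error levels and the matching upper bound. $\square$

### 3.2 Coupons, permutations and quantum examples

Learning thresholds now reduce to classical calculations.

**Corollary 3.3 (Two examples).** *(a) For $M>k$, learning an arbitrary $k$-subset of $[M]$ takes $k\log\min\{k,M-k\}+O_\varepsilon(k)$ copies.*

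*(b) Learning a permutation $\pi$ of $[k]$ from $k^{-1/2}\sum_i|i,\pi(i)\rangle$ takes $\frac12k\log k+O_\varepsilon(k)$ copies.*

*Proof.* Under the uniform prior, all members consistent with a view are equally likely. So the error is at least half the probability that the view is ambiguous.

(a) Put $m=\min\{k,M-k\}$. The view is ambiguous exactly when both an element and a non-element are erased. This has probability at most $mq$ and at least $(1-e^{-mq})^2$. Hence $q(F)=\Theta(1/m)$.

(b) Ambiguity requires an erased alternating cycle of $2j$ entries of the permutation matrix, for some $j\ge2$. Its probability is at most $\sum_{j\ge2}(kq^2)^j$, which equals $1/12$ at $q=1/(2\sqrt k)$.

At $q=3/\sqrt k$, at least $3\sqrt k/2$ ones are erased with probability $1-o(1)$. Each pair of them can be transposed if two further entries are erased. These events are independent and have probability $q^2$. None occurs with probability at most $e^{-81/16}$. Hence $q(F)=\Theta(k^{-1/2})$. $\square$

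**Corollary 3.4 (One quantum example equals two classical examples).** *Let $\mathcal C\subseteq\{0,1\}^n$. Let $T_{\rm classical}$ be the number of uniform examples $(i,c_i)$ needed to identify every $c\in\mathcal C$ with error at most $\varepsilon$. Define $T_{\rm quantum}$ likewise for copies of $n^{-1/2}\sum_i|i,c_i\rangle$. Then*

$$T_{\rm quantum}=\tfrac12T_{\rm classical}+O_\varepsilon(n).$$

*Proof.* A quantum example is the subset state of $\{(i,c_i):i\in[n]\}\subseteq[n]\times\{0,1\}$. For the resulting task $F$, Theorem 3.1 gives $T_{\rm quantum}=n\log(1/q(F))+O_\varepsilon(n)$.

Erasure hides $c_i$ only when both $(i,0)$ and $(i,1)$ are erased. This happens independently with probability $q^2$. The erasure experiment is therefore equivalent to receiving $\operatorname{Pois}(2n\log(1/q))$ classical examples.

All relevant means are $O_\varepsilon(n\log n)$, so the Poisson count is within $n$ of its mean with probability $1-o(1)$. By Proposition 2.3(b), changing the fixed error level changes the admissible $q$ by a constant factor. Thus $T_{\rm classical}=2n\log(1/q(F))+O_\varepsilon(n)$. $\square$

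## 4 General tasks and the exponent 3/2

**Theorem 4.1 (Universal lower bound).** *For every task satisfying (1),*

$$T(F,\varepsilon)\ge k\log\frac{k}{r(F)^{3/2}}-O_\varepsilon(k).$$

The extremal task is a many-bucket form of counting. Fix $2N$ disjoint buckets in $[2k]$, each with $2B$ points, where $B=\lfloor k/(2N)\rfloor$. A bucket is *balanced* if it contains exactly $B$ elements of $X$. Given a $k$-set $X$, the task $F_{k,N}$ is to distinguish two cases:

- every bucket is balanced;
- at least $h=c_0\sqrt N\log N$ buckets are unbalanced.

**Theorem 4.2 (Optimality of the exponent).** *There are absolute constants $c_0>0$ and $N_0$ with the following property. If $N\ge N_0$ and $64N\log N\le k$, then $r=r(F_{k,N})$ satisfies $N\le r\le32N\log N$, and*

$$T(F_{k,N},\varepsilon)\le k\log_+\frac{k\sqrt{\log r}}{r^{3/2}}+O_\varepsilon(k).$$

### 4.1 Classical simulation with fewer erasures

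**Proposition 4.3.** *Suppose all promised sets have size at most $k$, and $e_{\rm ps}(F,p)\le(1-\gamma)/2$ with $\gamma>0$. With $\omega=\omega(p)$,*

$$q(F)\ge\min\left\{\frac14,\ \Bigl(\frac{\gamma^4\omega^2}{10^8\,k}\Bigr)^{1/3}\right\}.$$

*Proof.* Let $q$ be the displayed minimum. By Lemma 1.1, it suffices to take $F$ with values $\pm1$ and obtain erasure error at most $1/12$ at rate $q$. As in Proposition 2.3, there is a kernel with

$$F(X)K(X,X)\ge\gamma,\qquad V_\omega(K,X)\le1\qquad(X\in\mathcal F).$$

Put $u=4q$, $\theta=\gamma^2/100$ and $\omega'=\theta\omega/u$. Define $p'$ by $\omega(p')=\omega'$. For the rest of the proof, $\phi_0$ and $\phi_1$ have overlap $\sqrt{p'}$.

*Three random sets.* Draw $U\sim\mu_u$, and let $U_1,U_2$ be independent uniformly random subsets of $U$. Then $U\setminus(U_1\cup U_2)$ has law $\mu_q$. Given its erased set, the classical receiver samples $(U,U_1,U_2)$ from the corresponding conditional law. It knows the membership bits outside $U$ and on $U_1\cup U_2$.

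*Restricting the kernel.* The view $z=X*U$ determines a kernel on subsets of $U$:

$$K_z(R,R')=K\bigl((X\setminus U)\cup R,\ (X\setminus U)\cup R'\bigr).$$

Let $A_z$ be its observable at parameter $p'$. In the state $\Psi'=\bigotimes_{i\in U}\phi_{\mathbf 1[i\in X]}$, it has mean $K(X,X)$ and variance

$$\sum_{\emptyset\neq S\subseteq U}(\omega')^{|S|}\bigl(\partial_SK(X)\bigr)^2 .$$

The average of this variance over $U$ is $V_{u\omega'}(K,X)\le\theta$. Let $O_z=\operatorname{sgn}(A_z)$, with $\operatorname{sgn}0=1$. Chebyshev's inequality gives

$$F(X)\,\mathbb E\langle\Psi',O_z\Psi'\rangle\ge1-2\theta/\gamma^2=0.98 .\tag{8}$$

*Two independent estimates of the state.* Put $d=\phi_1-\phi_0$. The receiver computes

$$v_j=\bigotimes_{i\in U}\bigl(\phi_0+2\cdot\mathbf 1[i\in X\cap U_j]\,d\bigr)\quad(j=1,2),\qquad Z=\langle v_1,O_zv_2\rangle .$$

Condition on $U$. The factor at $i\notin X$ is $\phi_0$. The factor at $i\in X$ is $\phi_1\pm d$, with an independent uniform sign. Hence $\mathbb E[v_j\mid U]=\Psi'$, and (8) gives $F(X)\mathbb EZ\ge0.98$.

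The matrix $\Gamma=\mathbb E[v_jv_j^{\mathsf T}\mid U]$ is a tensor product. Its factors are $\phi_0\phi_0^{\mathsf T}$ outside $X$ and $\phi_1\phi_1^{\mathsf T}+dd^{\mathsf T}$ on $X$. The latter satisfy

$$\operatorname{Tr}\bigl[(\phi_1\phi_1^{\mathsf T}+dd^{\mathsf T})^2\bigr]=1+2\langle\phi_1,d\rangle^2+\|d\|^4=1+6\bigl(1-\sqrt{p'}\bigr)^2\le1+\frac6{\omega'^2}.$$

Since $O_z$ is symmetric and orthogonal, Cauchy–Schwarz gives

$$\mathbb E[Z^2\mid U]=\operatorname{Tr}(O_z\Gamma O_z\Gamma)\le\operatorname{Tr}\Gamma^2\le\Bigl(1+\frac6{\omega'^2}\Bigr)^{|X\cap U|}.$$

Averaging over $U$,

$$\mathbb EZ^2\le\Bigl(1+\frac{6u}{\omega'^2}\Bigr)^k\le\exp\frac{384\,q^3k}{\theta^2\omega^2}\le e^{0.0384}<1.04 .$$

Therefore $\mathbb E(Z-F(X))^2\le1.04-1.96+1<1/12$. The sign of $Z$ has the required error. $\square$

*Proof of Theorem 4.1.* Put $p=e^{-T(F,\varepsilon)/k-1}$, and apply (5) with $\varepsilon+\delta<1/2$. Since $\omega(p)\ge p$ and $(pk)^{2/3}\le k$, Proposition 4.3 gives $r(F)\ge c_\varepsilon(pk)^{2/3}$. Taking logarithms proves the theorem. $\square$

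### 4.2 Counting in many buckets

For probability mass functions, write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is subadditive under products, and total variation distance is at most $H$. Each summand is at most $|P-Q|$, and is at most $(P-Q)^2/P$ where $P>0$.

**Lemma 4.4 (One erased bucket).** *Let $0<q<1$ and $\ell=qB\ge2$. Let $P_0,P_+,P_-$ be the laws of the erased view of a uniformly random subset of $[2B]$ of size $B,B+1,B-1$, respectively. There is a set $\mathcal G$ in the support of $P_0$ whose complement has probability at most $2e^{-\ell/8}$ under each law. The functions $W_\pm=(P_\pm/P_0-1)\mathbf 1_{\mathcal G}$ satisfy*

$$\mathbb E_{P_0}W_\pm^2=O(1/\ell),\qquad\mathbb E_{P_0}(W_++W_-)^2=O(1/\ell^2).$$

*Proof.* For $b\in\{0,1\}$, let $J_b$ be $B$ minus the number of visible symbols $b$. Put

$$\mathcal G=\{J_0,J_1\ge\ell/2-1\}.$$

Under each law, $J_b+1$ stochastically dominates $\operatorname{Bin}(B,q)$. The Chernoff bound proves the probability estimate.

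For a set of size $B+s$, a given view has probability

$$q^{J_0+J_1}(1-q)^{2B-J_0-J_1}\binom{J_0+J_1}{J_1+s}\Big/\binom{2B}{B+s}.$$

Put $\kappa=1+1/B$. On $\mathcal G$ we have $P_0>0$, $P_+/P_0=\kappa J_0/(J_1+1)$ and $P_-/P_0=\kappa J_1/(J_0+1)$. Therefore, on $\mathcal G$,

$$W_+=\kappa\,\frac{J_0-J_1-1}{J_1+1}+\frac1B,\qquad W_++W_-=\kappa\,\frac{(J_0-J_1)^2-J_0-J_1-2}{(J_0+1)(J_1+1)}+\frac2B .$$

Under $P_0$, the variables $J_0,J_1$ are independent $\operatorname{Bin}(B,q)$. The two numerators thus have second moments $O(\ell)$ and $O(\ell^2)$. On $\mathcal G$, the denominators are at least $\ell/2$ and $\ell^2/4$. Since $1/B\le1/\ell$, the bounds follow. The estimate for $W_-$ is symmetric. $\square$

*Proof of Theorem 4.2.* **The classical receiver.** Set $\ell=8\log N$ and $q=\ell/B$. Since $B\ge k/(4N)$, we have $q\le1/2$. Group the buckets into $N$ pairs, and fix $k-2NB$ elements of $X$ outside the buckets.

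Under the first prior, every bucket contains an independent uniformly random $B$-set. Under the second, each pair is independently perturbed with probability $\varphi=h/N$. A perturbed pair receives uniformly random subsets of sizes $B+1$ and $B-1$, in random order. Both priors produce $k$-sets. The view of one pair has law

$$P=P_0\otimes P_0\qquad\text{or}\qquad Q=(1-\varphi)P+\tfrac\varphi2\,(P_+\otimes P_-+P_-\otimes P_+).$$

Use primes for the second bucket. On $\mathcal G\times\mathcal G$,

$$\frac QP-1=\frac\varphi2\bigl[(W_++W_-)+(W'_++W'_-)+W_+W'_-+W_-W'_+\bigr].$$

By Lemma 4.4 and independence, the bracket has second moment $O(1/\ell^2)$ under $P$. The sum of $|P-Q|$ outside $\mathcal G\times\mathcal G$ is at most $8\varphi e^{-\ell/8}$. Consequently,

$$H^2(P^{\otimes N},Q^{\otimes N})\le O\Bigl(\frac{N\varphi^2}{\ell^2}\Bigr)+8N\varphi e^{-\ell/8}=O(c_0^2)+8\varphi .$$

Choose $c_0$ small and then $N_0$ large, so that this is at most $1/100$. The total variation distance is then at most $1/10$.

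For large $N_0$, the second prior perturbs at least $h/2$ pairs with probability at least $9/10$. It then leaves at least $h$ buckets unbalanced. A receiver with worst-case error $1/3$ would have acceptance probabilities under the two priors differing by at least $1/3-1/10>1/10$. This is impossible, so $r\le kq\le32N\log N$.

**The quantum receiver.** Work in the pure-state experiment, with $\omega=\omega(p)$. On each bucket, measure the projection onto the span of all balanced product states. Reject if any of these tests fails. Balanced buckets always pass.

Consider a bucket whose content $Y$ has size $B+s$, with $s\ne0$. Let $C$ be the real matrix with $C\phi_b=b\phi_b$, and put $\Delta=\sum_iC_i-B\,I$, summing over the bucket. The operator $\Delta$ annihilates every balanced state. Hence $w=\Delta^{\mathsf T}\Psi^p_Y$ is orthogonal to their span.

Taking inner products with $\phi_0$ and $\phi_1$ shows that

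$$C^{\mathsf T}\phi_b=b\phi_b+(1-2b)\sqrt\omega\,\phi_b^\perp .$$

It follows that $\langle w,\Psi_Y^p\rangle=s$ and $\|w\|^2=s^2+2B\omega$. So the bucket fails its test with probability at least

$$\frac{s^2}{s^2+2B\omega}\ge\frac1{1+2B\omega}.$$

The tests are independent. Take $\omega=h/(8B)$. Since $h\ge4$ for large $N_0$,

$$e_{\rm ps}(F_{k,N},p)\le\exp\Bigl(-\frac h{1+h/4}\Bigr)\le e^{-2}<\frac16 .$$

Now $\omega k\ge Nh/4$. Proposition 4.3 gives $r=\Omega\bigl(N(\log N)^{2/3}\bigr)$, so $r\ge N$ for large $N_0$.

Finally, apply Lemma 2.4(b) with $\delta=1/6$ and $t=\log(1+1/\omega)\le2\log k$. Together with Theorem 2.1, it gives

$$T(F_{k,N},\varepsilon)\le k\log_+\frac{k}{N^{3/2}\log N}+O_\varepsilon(k).$$

The bounds $N\le r\le32N\log N$ imply $N^{3/2}\log N=\Omega(r^{3/2}/\sqrt{\log r})$. This completes the proof. $\square$

### 4.3 All attainable leading terms

**Corollary 4.5.** *Fix $\varepsilon$. There is a sequence of tasks satisfying (1), with $r(F)=k^{\alpha+o(1)}$ and $T(F,\varepsilon)=(\beta+o(1))k\log k$, if and only if*

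$$0\le\alpha\le1,\qquad\max\{0,1-3\alpha/2\}\le\beta\le1-\alpha .$$

*Proof.* Necessity follows from (2) and Theorems 2.1 and 4.1.

For sufficiency, choose an admissible $N=k^{\alpha+o(1)}$. The bucket task has tolerance $k^{\alpha+o(1)}$ and leading coefficient $\max\{0,1-3\alpha/2\}$. Coupon collection with $M=k+\lceil k^\beta\rceil$ has tolerance $\Theta(k^{1-\beta})$ and leading coefficient $\beta$. Place these tasks in disjoint universes and take their union.

A quantum receiver can identify the universe without disturbing its copies. The leading coefficient of the union is therefore the larger of the two, namely $\beta$.

At rates $q\le1/2$, an erasure receiver sees an element, and hence identifies the universe, except with probability at most $2^{-k}$. By Proposition 2.3(b), the tolerance of the union is within a constant factor of the smaller tolerance. Since $1-\beta\ge\alpha$, this is $k^{\alpha+o(1)}$. $\square$

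**Corollary 4.6 (The hardest tasks).** *A sequence of tasks satisfying (1) has $T(F,\varepsilon)=k\log k+O_\varepsilon(k)$ if and only if $r(F)=O(1)$. It has $T(F,\varepsilon)\sim k\log k$ if and only if $r(F)=k^{o(1)}$. Adjacent counting with $M\ge2k$ has $r(F)=O(1)$.*

*Proof.* Theorems 2.1 and 4.1 give

$$k\log r(F)-O_\varepsilon(k)\le k\log k-T(F,\varepsilon)\le\tfrac32\,k\log r(F)+O_\varepsilon(k),$$

which proves both equivalences.

For adjacent counting, restrict to a universe of $2k$ points and use Lemma 4.4 with $B=k$. At erasure rate $\ell/k$,

$$H^2(P_0,P_-)\le O(1/\ell)+4e^{-\ell/8}.$$

For a sufficiently large constant $\ell$ and all $k>\ell$, the total variation distance is below $1/3$. Hence $r(F)\le\ell$, which recovers the adjacent threshold of [1, Theorem 3.1]. $\square$

**Use of AI.** The results and text of this paper were produced by an AI model.
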